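# A Short Proof of the Gradient Norm Bound for Multi-Source Domain Adaptation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give an elementary proof of the main theorem of Chen and Marchand (2023), which bounds the target risk of a noisy multi-source domain adaptation algorithm by its training objective and its accumulated gradient norms. The constants are unchanged and no hypothesis is strengthened. The probabilistic part has two steps: a supremum is at least any one of its terms, and subtracting the gradients from the injected noise preserves Lebesgue measure. No entropy, mutual information, chain rule or data processing inequality is needed. The proof also avoids an invalid exchange of supremum and expectation in the original argument.

## 1 INTRODUCTION

In Multi-source Domain Adaptation (MDA), a learner has labeled samples from several source distributions and must predict on a target distribution with few or no labels. A common strategy is to learn a representation under which a mixture of the sources resembles the target. The same data are used to choose the representation and to measure the resemblance, so a guarantee must account for overfitting in the measured distance as well as in the risks.

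Chen and Marchand (2023), hereafter CM, give such a guarantee for their IMDA algorithm. Their Theorem 6.1 covers the supervised, unsupervised and semi-supervised regimes. Its proof has three layers: two transport bounds for population risks, two mutual information bounds, and a step-by-step entropy calculation that bounds the information by gradient norms. We pass directly from the gradients to the risk. The contributions are the following.

**Direct Proof.** We bound the target risk pointwise, with three sampling errors. A single Gaussian substitution bounds the expectation of each error at the output of the algorithm. It applies to any update direction computed from the past, so no Markov property has to be checked.

**One-Sided Treatment of the Critic.** CM estimate the deviations of the empirical Wasserstein distance in both directions, and that estimate is false in general (Section 7). Only underestimation of the distance matters, and it has a one-line bound. This also yields complete proofs of their two mutual information theorems (Appendix E), which our main proof does not use.

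## 2 RELATED WORK

**Distances Between Domains.** Our supervised population bound is a one-sided form of the discrepancy bound of Mohri and Muñoz Medina (2012). The unsupervised one is CM's Theorem 5.1, in the tradition of Ben-David et al. (2010) and Courty et al. (2017). For that bound we condense CM's argument and supply the step that lifts couplings.

**Generalization of Noisy Algorithms.** CM combine the methods of Xu and Raginsky (2017) and Pensia et al. (2018). Mou et al. (2018) obtain gradient norm bounds through PAC-Bayes and Fokker–Planck equations. The closest work to our Lemma A.2 is Dupuis et al. (2024, Appendix B.5.2). They turn the iterates into a data-independent random walk by discrete versions of Girsanov's theorem and Lévy's characterization, and then apply a PAC-Bayes theorem.

We use the same likelihood ratio, but obtain the one consequence we need by translating variables in an integral. The underlying inequality is classical: it is the discrete-time form of the easy half of the formula of Boué and Dupuis (1998); see also Lehec (2013). The last step of the lemma is the usual argument behind the Donsker–Varadhan inequality. Clerico et al. (2022) use a change of variables for noiseless gradient descent, where a Jacobian term remains.

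**Learning with a Critic.** Testing an empirical supremum at a population witness is a familiar device (e.g., Chen, Gao and Wang, 2021). We apply it inside an exponential moment, for each fixed parameter, so no witness has to be selected measurably. Mbacke et al. (2023) control a similar moment by bounded differences, under a bounded diameter assumption.

These ingredients are not new individually. Our contribution is to show that together they prove the whole theorem.

## 3 PROBLEM SETUP

**Basic Notations.** The input, feature and label spaces $\mathcal X,\tilde{\mathcal X},\mathcal Y$ are Polish. As in CM, all functions that appear are taken to be measurable. A representation $g(u,\cdot):\mathcal X\to\tilde{\mathcal X}$ and a predictor $h(v,\cdot):\tilde{\mathcal X}\to\mathcal Y$ define $f_{u,v}(x)=h(v,g(u,x))$. For a loss $\ell\ge0$ and a distribution $P$ on $\mathcal X\times\mathcal Y$, put
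$$R_P(u,v)=\mathbb E_P\,\ell(f_{u,v}(X),Y).$$

Fix a probability vector $\alpha$. The sources are $\mathcal S_1,\dots,\mathcal S_N$, their mixture is $\mathcal S=\sum_i\alpha_i\mathcal S_i$, and the target is $\mathcal T$. The pseudo target $\mathcal T_{u,v}$ is the law of $(X,f_{u,v}(X))$ for a target input $X$. The images of $\mathcal S,\mathcal T,\mathcal T_{u,v}$ under $g_u(x,y)=(g(u,x),y)$ are $\tilde{\mathcal S}_u,\tilde{\mathcal T}_u,\tilde{\mathcal T}_{u,v}$.

The data $D$ consist of i.i.d. samples: $m_i$ points from each $\mathcal S_i$, $m_t$ labeled target points, and $m_t'$ target inputs. The source samples are independent of each other and of the target samples. A hat denotes an empirical risk. Thus $\hat R_{\mathcal S}$ gives weight $\alpha_i/m_i$ to each point of source $i$, and $\hat R_{\mathcal T_{u,v}}$ uses the $m_t'$ inputs labeled by $f_{u,v}$. Write $A=\sum_i\alpha_i^2/m_i$.

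A second predictor $v'$ serves as a critic:
$$\Delta(u)=\sup_{v'}\big[R_{\mathcal T}(u,v')-R_{\mathcal S}(u,v')\big],\qquad \Delta'(u,v)=\sup_{v'}\big[R_{\mathcal T_{u,v}}(u,v')-R_{\mathcal S}(u,v')\big].$$
The same formulas with empirical risks define $\hat\Delta(u)$ and $\hat\Delta'(u,v)$. These are exactly the two estimates $\hat{\mathbf W}_1$ in CM's objective.

**Assumption 1.** Each $h(v,\cdot)$ is $L$-Lipschitz. The loss is symmetric, satisfies the triangle inequality, and is $M$-Lipschitz in its first argument.

Let $\rho$ be the metric on $\tilde{\mathcal X}$, and put $c((\tilde x,y),(\tilde x',y'))=LM\rho(\tilde x,\tilde x')+\ell(y,y')$. Changing first the label and then the feature gives
$$\ell(h(v,\tilde x),y)\le \ell(h(v,\tilde x'),y')+c((\tilde x,y),(\tilde x',y')).\tag{1}$$
In particular, $\hat\Delta$ and $\hat\Delta'$ are finite. Let $\mathbf W_1(P,Q)$ be the infimum of $\int c\,d\pi$ over couplings $\pi$ of $P$ and $Q$.

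**Assumption 2.** For all $u,v,v'$, the variable $Q=\ell(f_{u,v'}(X),Y)$ is $\sigma$-sub-Gaussian under $\mathcal T$, under each $\mathcal S_i$, and under $\mathcal T_{u,v}$. That is, $\mathbb E e^{\lambda(Q-\mathbb EQ)}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.

**Assumption 3.** For all $u,v$, we have $\mathbf W_1(\tilde{\mathcal T}_u,\tilde{\mathcal S}_u)=\Delta(u)<\infty$ and $\mathbf W_1(\tilde{\mathcal T}_{u,v},\tilde{\mathcal S}_u)=\Delta'(u,v)<\infty$.

All three are hypotheses of CM's theorem. Assumption 3 is the form in which they use their requirement that some critic attain the Kantorovich–Rubinstein supremum (their Sections 4.2, 5.2 and 6.1). They also assume that $g$ is Lipschitz, which we do not need.

**Definition 3.1.** A real function $F(w,D)$ has *scale* $s$ if, for every fixed $w$ and every $\lambda>0$,
$$\mathbb E\,e^{\lambda F(w,D)}\le e^{\lambda^2s^2/2}.$$

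## 4 SUPERVISED MDA

### 4.1 Population Risk Bound

The predictor is itself a candidate critic. Taking $v'=v$ in the definition of $\Delta$ gives
$$R_{\mathcal T}(u,v)\le R_{\mathcal S}(u,v)+\Delta(u).\tag{2}$$

### 4.2 Generalization Bound

For $\epsilon\in[0,1]$, the supervised objective is $\hat R^\epsilon=(1-\epsilon)\hat R_{\mathcal T}+\epsilon(\hat R_{\mathcal S}+\hat\Delta)$. Define the sampling errors
$$F_1=(1-\epsilon)(R_{\mathcal T}-\hat R_{\mathcal T})+\epsilon(R_{\mathcal S}-\hat R_{\mathcal S}),\qquad F_2=\Delta-\hat\Delta.$$

**Proposition 4.1.** Under Assumptions 1–3, for all $u,v,D$,
$$R_{\mathcal T}\le\hat R^\epsilon+F_1+\epsilon F_2.\tag{3}$$
The errors $F_1$ and $F_2$ have respective scales
$$s_1=\sigma\sqrt{(1-\epsilon)^2/m_t+\epsilon^2A},\qquad s_2=\sigma\sqrt{A+1/m_t}.$$

The proof is in Appendix B. Since $F_2$ does not involve $v$, only the gradients of the representation will enter its bound.

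## 5 UNSUPERVISED MDA

### 5.1 Population Risk Bound

**Definition 5.1 (CM).** Let $(u^*,v^*)$ minimize $R_{\mathcal S}+R_{\mathcal T}$, with minimum value $R^*$. Put $c_u(z,z')=c(g_u(z),g_u(z'))$, and let $\gamma^*_{u,v}$ minimize $\int c_u\,d\gamma$ over couplings of $\mathcal T_{u,v}$ and $\mathcal S$. The joint approximation error is
$$R^*_{rep}(u,v)=\int(c_{u^*}-c_u)\,d\gamma^*_{u,v}.$$

The label terms cancel in this difference, leaving CM's formula.

**Proposition 5.1.** Under Assumptions 1 and 3, for all $u,v$,
$$R_{\mathcal T}(u,v)\le\Delta'(u,v)+R^*_{rep}(u,v)+R^*.$$

### 5.2 Generalization Bound

The third sampling error is $F_3=\Delta'-\hat\Delta'$.

**Proposition 5.2.** Under Assumptions 1–3, for all $u,v,D$,
$$R_{\mathcal T}\le\hat\Delta'+R^*_{rep}+R^*+F_3.\tag{4}$$
The error $F_3$ has scale $s_3=\sigma\sqrt{A+1/m_t'}$.

Both proofs are in Appendix C. Pseudo labels cause no difficulty, because scale is checked with $(u,v)$ fixed.

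## 6 UNIFIED BOUND FOR DEEP MDA

### 6.1 The Algorithm

For $\tau\in[0,1]$, the IMDA objective is $\hat R_{\epsilon,\tau}=\tau\hat R^\epsilon+(1-\tau)\hat\Delta'$. The parameters lie in $\mathbb R^{d_u}$ and $\mathbb R^{d_v}$. For $k=1,\dots,K$ they are updated by
$$U_k=U_{k-1}-\eta_u^kG_u^k+\sigma_k\zeta_k^u,\qquad V_k=V_{k-1}-\eta_v^kG_v^k+\sigma_k\zeta_k^v.$$
The step sizes and the noise levels $\sigma_k>0$ are deterministic, and the $\zeta_k^u,\zeta_k^v$ are independent standard Gaussian vectors. Let $\omega$ collect the initial values and the seeds used to draw batches. The data, $\omega$ and the noise are independent. The output is $(U,V)=(U_K,V_K)$.

In IMDA, $G_u^k$ and $G_v^k$ are batch gradients evaluated with the current critic. We use only that they are functions of $D$, $\omega$ and the noise from steps before $k$. Put
$$\delta_u=\sum_{k=1}^K\frac{(\eta_u^k)^2\,\mathbb E\|G_u^k\|^2}{2\sigma_k^2},\qquad \delta_v=\sum_{k=1}^K\frac{(\eta_v^k)^2\,\mathbb E\|G_v^k\|^2}{2\sigma_k^2}.$$

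### 6.2 Gradient Norm Bound

**Theorem 6.1 (CM, Theorem 6.1).** Under Assumptions 1–3, for every probability vector $\alpha$ and all $\epsilon,\tau\in[0,1]$,
$$
\begin{aligned}
\mathbb E R_{\mathcal T}(U,V)\le{}&\mathbb E\hat R_{\epsilon,\tau}(U,V)
+\tau\sigma\sqrt{2\Big(\frac{(1-\epsilon)^2}{m_t}+\epsilon^2A\Big)(\delta_u+\delta_v)}
+\tau\epsilon\sigma\sqrt{2\Big(A+\frac1{m_t}\Big)\delta_u}\\
&+(1-\tau)\left(\sigma\sqrt{2\Big(A+\frac1{m_t'}\Big)(\delta_u+\delta_v)}+\mathbb E R^*_{rep}(U,V)+R^*\right),
\end{aligned}
$$
whenever the right-hand side is defined.

The proof is in Appendix D. It also covers averaged iterates: $U$ may be any function of its own trajectory, and $V$ any function of both trajectories. Batches may depend on earlier iterates, which CM exclude.

## 7 DISCUSSION AND CONCLUSION

**Comparison of the Proofs.** The table shows what replaces each part of the original argument, apart from Proposition 5.1.

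| CM | This paper |
|---|---|
| Coupling proof of the supervised population bound | The choice $v'=v$ |
| Mean and two-sided concentration of $\hat{\mathbf W}_1$ | A supremum is at least each term (Lemma A.1) |
| Two mutual information theorems, data processing, chain rule, Markov reduction, entropy inequalities, Gaussian maximum entropy | One substitution and $x\le e^x-1$ (Lemma A.2) |

**Why Only One Side.** The proofs of CM's Theorems 4.2 and 5.2 move an expectation inside the supremum over critics. In our notation, the first concludes that $\mathbb E\hat\Delta(u)=\Delta(u)$ for fixed $u$. This can fail. Take a one-point input space, labels in $\{0,1\}$, the absolute loss and the two constant predictors. Let the target and a single source both have uniform labels, with $m_1=m_t=1$. Assumptions 1–3 hold and $\Delta=0$, but $\hat\Delta=|Y^t-Y^s|$ has mean $1/2$. The bias is in the harmless direction, and the theorems themselves are true.

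**Limitation.** As in CM, the weights $\alpha$ in the bound are fixed before the data are seen. Assumption 3 is strong and is still needed in our unsupervised argument. For $\tau=1$, the proof uses only Assumption 2 and the finiteness of $\Delta$ and $\hat\Delta$.

In summary, the gradient norm bound follows from two pointwise inequalities and one property of Gaussian noise: along a run with accumulated gradient norm $\delta$, an error of scale $s$ has expectation at most $s\sqrt{2\delta}$.

## A TECHNICAL LEMMAS

**Lemma A.1.** Let $H_\theta=\sum_{j=1}^n b_jQ_{\theta,j}$, where for each index $\theta$ the variables $Q_{\theta,j}$ are independent and $\sigma$-sub-Gaussian. If $\mu=\sup_\theta\mathbb EH_\theta$ is finite, then for all $\lambda>0$,
$$\mathbb E\,e^{\lambda(\mu-\sup_\theta H_\theta)}\le e^{\lambda^2\sigma^2\|b\|^2/2}.$$

*Proof.* For each $\theta$, independence gives
$$\mathbb E\,e^{-\lambda\sup_{\theta'}H_{\theta'}}\le\mathbb E\,e^{-\lambda H_\theta}\le e^{-\lambda\mathbb EH_\theta+\lambda^2\sigma^2\|b\|^2/2}.$$
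Take the infimum over $\theta$. ∎

**Lemma A.2.** Let $D$, $\omega$ and $\zeta=(\zeta_1,\dots,\zeta_K)$ be independent, with $\zeta$ standard Gaussian in $(\mathbb R^d)^K$. Let $a=(a_1,\dots,a_K)$, where $a_k\in\mathbb R^d$ is a function of $(D,\omega,\zeta_1,\dots,\zeta_{k-1})$, and suppose that $\delta=\frac12\mathbb E\|a\|^2<\infty$. If $W=\Phi(\omega,\zeta-a)$ for a fixed map $\Phi$, and $F$ has scale $s$, then
$$\mathbb EF(W,D)\le s\sqrt{2\delta}.$$

*Proof.* **Step 1: Removing the drift.** Let $\varphi$ be the density of $\zeta$, and set
$$\Lambda=\frac{\varphi(\zeta-a)}{\varphi(\zeta)}=\exp\Big(\langle a,\zeta\rangle-\tfrac12\|a\|^2\Big).$$
We claim that, for $\lambda>0$,
$$\mathbb E\log\Lambda=-\delta,\qquad \mathbb E\big[\Lambda e^{\lambda F(W,D)}\big]\le e^{\lambda^2s^2/2}.\tag{5}$$
The identity holds because $\zeta_k$ is centered and independent of the square-integrable vector $a_k$. For the inequality, fix $D$ and $\omega$. Then
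$$
\mathbb E_\zeta\big[\Lambda e^{\lambda F(W,D)}\big]
=\int e^{\lambda F(\Phi(\omega,z-a(z)),D)}\varphi(z-a(z))\,dz
=\int e^{\lambda F(\Phi(\omega,y),D)}\varphi(y)\,dy.
$$
Here we used Tonelli's theorem to substitute $y_k=z_k-a_k$ in the order $k=K,\dots,1$. Each substitution is a translation, since $a_k$ depends only on $z_1,\dots,z_{k-1}$. In the last integral, the parameter $\Phi(\omega,y)$ does not depend on $D$. Averaging over $D$ first and using Definition 3.1 proves (5).

**Step 2: Taking logarithms.** Put $Z=\lambda F(W,D)+\log\Lambda-\lambda^2s^2/2$. By (5), $\mathbb Ee^Z\le1$. Since $Z\le e^Z-1$, the positive part of $Z$ is integrable and $\mathbb EZ\le0$. As $\log\Lambda$ is integrable, this reads
$$\mathbb EF(W,D)\le\frac\delta\lambda+\frac{\lambda s^2}{2}.$$
The infimum over $\lambda>0$ is $s\sqrt{2\delta}$. ∎

## B PROOFS FOR SECTION 4

*Proof of Proposition 4.1.* The right side of (3) equals $(1-\epsilon)R_{\mathcal T}+\epsilon(R_{\mathcal S}+\Delta)$, which is at least $R_{\mathcal T}$ by (2).

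Fix $(u,v)$ and apply Lemma A.1 to the losses of the individual sample points. For $F_1$, use a single index, with weights $(1-\epsilon)/m_t$ on the target and $\epsilon\alpha_i/m_i$ on source $i$. For $F_2$, use $\theta=v'$, with weights $1/m_t$ and $-\alpha_i/m_i$. The resulting values of $\sigma\|b\|$ are $s_1$ and $s_2$. ∎

## C PROOFS FOR SECTION 5

*Proof of Proposition 5.1.* Write $\gamma^*=\gamma^*_{u,v}$. Given a coupling $\pi$ of $\tilde{\mathcal T}_{u,v}$ and $\tilde{\mathcal S}_u$, draw $(\tilde z,\tilde z')\sim\pi$. Then draw $z$ from $\mathcal T_{u,v}$ conditioned on $g_u(z)=\tilde z$, and $z'$ from $\mathcal S$ conditioned on $g_u(z')=\tilde z'$. These conditional laws exist because the spaces are Polish. The pair $(z,z')$ couples $\mathcal T_{u,v}$ and $\mathcal S$, and $\mathbb Ec_u(z,z')=\int c\,d\pi$. Hence
$$\int c_u\,d\gamma^*\le\mathbf W_1(\tilde{\mathcal T}_{u,v},\tilde{\mathcal S}_u)=\Delta'(u,v).$$

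Now use the triangle inequality and symmetry of $\ell$. Then apply (1) to $v^*$ and the features of $u^*$, and integrate against $\gamma^*$:
$$
\begin{aligned}
R_{\mathcal T}(u,v)&\le R_{\mathcal T}(u^*,v^*)+R_{\mathcal T_{u,v}}(u^*,v^*)\\
&\le R^*+\int c_{u^*}\,d\gamma^*
=R^*+R^*_{rep}(u,v)+\int c_u\,d\gamma^*.
\end{aligned}
$$
Combine the two displays. ∎

*Proof of Proposition 5.2.* Inequality (4) is Proposition 5.1 with $\Delta'=\hat\Delta'+F_3$. For fixed $(u,v)$, the pseudo-labeled points are i.i.d. from $\mathcal T_{u,v}$ and independent of the source samples. Apply Lemma A.1 with $\theta=v'$ and weights $1/m_t'$ and $-\alpha_i/m_i$. ∎

## D PROOFS FOR SECTION 6

*Proof of Theorem 6.1.* We may assume $\delta_u+\delta_v<\infty$. Put $a_k^u=\eta_u^kG_u^k/\sigma_k$ and $a_k^v=\eta_v^kG_v^k/\sigma_k$. Then
$$U_k=U_0+\sum_{j\le k}\sigma_j(\zeta_j^u-a_j^u),\qquad V_k=V_0+\sum_{j\le k}\sigma_j(\zeta_j^v-a_j^v).$$

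Lemma A.2 with $\zeta_k=(\zeta_k^u,\zeta_k^v)$, $a_k=(a_k^u,a_k^v)$ and $W=(U,V)$ gives
$$\mathbb EF_i(U,V,D)\le s_i\sqrt{2(\delta_u+\delta_v)},\qquad i=1,3.$$

Apply the lemma again with $\zeta=\zeta^u$, $a=a^u$ and $W=U$, and with $(\omega,\zeta^v)$ in the role of $\omega$. This is allowed because $\zeta^v$ is independent of $(D,\omega,\zeta^u)$. It gives
$$\mathbb EF_2(U,D)\le s_2\sqrt{2\delta_u}.$$

Finally, add $\tau$ times (3) to $(1-\tau)$ times (4):
$$R_{\mathcal T}\le\hat R_{\epsilon,\tau}+\tau F_1+\tau\epsilon F_2+(1-\tau)\big(F_3+R^*_{rep}+R^*\big).$$
Evaluate at $(U,V)$, take expectations and insert the three bounds. ∎

## E ADDITIONAL RESULTS

This appendix is not needed for Theorem 6.1. It recovers CM's two mutual information theorems in their original generality.

Let $(U,V)$ be the output of any randomized algorithm. Define $\Delta,\Delta',\hat\Delta,\hat\Delta'$ using any class of critics that are 1-Lipschitz for $c$, in place of the functions $\ell(h(v',\cdot),\cdot)$. Write $S,T,T_X'$ for the source, labeled target and unlabeled target samples, and $I$ for mutual information.

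**Corollary E.1 (CM, Theorems 4.2 and 5.2).** Suppose that Assumption 1 holds.

(a) Suppose that the first identity of Assumption 3 holds. Under $\mathcal T$ and each $\mathcal S_i$, let the losses be $\sigma$-sub-Gaussian and the critics, composed with any $g_u$, be $\sigma'$-sub-Gaussian. Then
$$\mathbb E[R_{\mathcal T}-\hat R^\epsilon]\le s_1\sqrt{2I(U,V;S,T)}+\epsilon\sigma'\sqrt{2(A+1/m_t)\,I(U;S,T)}.$$

(b) Suppose that the second identity holds. For all $u,v$, let the critics composed with $g_u$ be $\sigma'$-sub-Gaussian under $\mathcal T_{u,v}$ and each $\mathcal S_i$. Then
$$\mathbb E[R_{\mathcal T}-\hat\Delta']\le\sigma'\sqrt{2(A+1/m_t')\,I(U,V;S,T_X')}+\mathbb ER^*_{rep}+R^*.$$

*Proof.* In case (a), integrating (1) against couplings gives $R_{\mathcal T}-R_{\mathcal S}\le\mathbf W_1(\tilde{\mathcal T}_u,\tilde{\mathcal S}_u)=\Delta$, so (2) still holds. Appendices B and C then give (3) in case (a) and (4) in case (b), with $\sigma'$ replacing $\sigma$ in $s_2$ and $s_3$.

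For each $F_i$, let $W$ be its parameter argument and let $D$ now denote only the samples it uses. We may assume $I(W;D)<\infty$. Let $r$ be the density of $P_{W,D}$ with respect to $P_W\otimes P_D$, and put $\Lambda=1/r(W,D)$. Then $\mathbb E\log\Lambda=-I(W;D)$, and
$$\mathbb E\big[\Lambda e^{\lambda F_i(W,D)}\big]=\int_{\{r>0\}}e^{\lambda F_i}\,d(P_W\otimes P_D)\le e^{\lambda^2s_i^2/2}.$$
Thus (5) holds with $\delta=I(W;D)$, and Step 2 of Lemma A.2 gives $\mathbb EF_i(W,D)\le s_i\sqrt{2I(W;D)}$. Substitute into (3) and (4). ∎
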